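\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Perfect Simulation for Multi-server Queues\\ without a Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dominated Coupling from the Past algorithms for the First Come First Served $M/G/c$ queue have so far needed service durations of finite variance in order to have finite mean run-time. We show that spare servers remove this restriction. Let $a<c$ be the offered load and $k=\lceil c-a\rceil$. Given the quantile function of the service duration $S$, its mean and a power bound on its tail, our algorithm samples the equilibrium state exactly. Its run-time has a finite $\gamma$th moment whenever the minimum of $k$ independent residual service durations does; in particular, $\E S^{1+1/k}<\infty$ gives finite mean run-time. One run also provides samples for all larger numbers of servers and all shorter service durations. If $a$ is not an integer then the moment condition cannot be weakened for any algorithm which lists the customers present. Nor, when $S$ has no atoms, can it be weakened for one which computes the workload vector of its input by inspecting service durations one at a time.
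\end{abstract}

\section{Introduction}

A perfect simulation algorithm returns an exact draw from the equilibrium distribution of a stochastic process, after a random number of operations. The main tools for building one are Coupling from the Past \citep{PW96} and, for unbounded state spaces, its dominated version, domCFTP \citep{KM00}. The least that one asks of the run-time is a finite mean, since otherwise the average cost per sample diverges as more samples are drawn.

For multi-server First Come First Served (FCFS) queues this has always required a second moment of the service duration $S$. \citet{Sig11} gave a domCFTP algorithm for $M/G/c$ queues which would be stable with a single server, and \citet{CK15} gave two which work for all stable $M/G/c$ queues. These have finite mean run-time when $\E S^2<\infty$. The run-time results of \citet{BDP18} and \citet{BPS19} for renewal arrivals assume moments of order $2+\varepsilon$. \citet{BW15} simulate a stationary single-server queue backwards in time, and note that finite variance is necessary if an idle period is to be reached in finite mean time. \citet{Con16} introduced a partial order between workload vectors of different lengths, and used it to sample \emph{omnithermally}, that is, for many numbers of servers at once. He too assumes that $\E S^2<\infty$.

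Better dominating processes cannot remove this assumption. If $\E S^2=\infty$ then the oldest customer present in equilibrium has infinite mean age, however many servers there are, and so a simulation which runs through all later arrivals has infinite mean cost. Yet the queue itself may be well behaved. \citet{SS97} discovered that the mean delay can be finite when $\E S^2=\infty$, because a long job blocks only one server. For an offered load $a$ which is not an integer, a large backlog takes $k=\lceil c-a\rceil$ simultaneous long jobs. This leads to the moment criteria of \citet{SV06} and \citet{FK12}. It is natural to ask which of the two quantities governs the cost of perfect simulation: the age of the oldest customer, or the backlog.

In this paper we show that, for Poisson arrivals and non-integer load, it is the backlog. We give an omnithermal algorithm whose run-time has a finite moment of a prescribed order whenever the equilibrium number of customers does. The algorithm works at integer loads too, under the same explicit condition on $S$, but there we do not prove that the condition is necessary. Our results concern the moments and tail of the run-time. The constants involved are large, and we make no claim about their dependence on $c$.

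The idea is to regard a very long job as the loss of a server. We pick out at most $k-1$ long jobs from the past, and use the partial order of \citet{Con16} to dominate everything else by a stable queue with $k-1$ fewer servers. All that we then need to know about a chosen job is when its service began, and this can be found by a short simulation near its arrival time. The algorithm simulates the queue over at most $k$ windows and skips the stretches between them. To choose the long jobs we adapt the clan of ancestors of \citet{FFG02}. To control the skipped input we use exponential tilting and rejection, following \citet{EG00}, \citet{BS11} and \citet{BW15}.

Section~\ref{sec:setup} fixes notation and states the main theorem. Section~\ref{sec:tools} develops the comparison and sampling results on which it rests. In Section~\ref{sec:algorithm} we assemble the algorithm, analyse its run-time and prove the matching lower bounds. Section~\ref{sec:variants} describes a variant and some open questions.

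\section{Dominated CFTP and heavy tails}\label{sec:setup}

Customers arrive according to a Poisson process of rate $\lambda$. Each carries an independent mark $U$, uniform on $(0,1)$, and has service duration $S=q(U)$, where
\[ q(u)=\inf\{x\ge0:\Prob(S>x)\le u\} \]
is the (non-increasing) quantile function. We assume that $a=\lambda\E S$ lies in $(0,c)$, and put
\[ k=\lceil c-a\rceil\,,\qquad d=c-k+1=\lfloor a\rfloor+1\,. \]
Thus $d$ is the smallest number of servers for which the queue is stable.

The workload vector of \citet{KW55} lists in increasing order the amounts of work committed to the servers. Each coordinate decreases at unit rate until it reaches zero. An arrival adds its duration to the first coordinate, after which the vector is reordered. By the \emph{state} of the queue we mean the list of customers present, with their arrival times, durations and (past or scheduled) starts of service. The state determines both the workload vector and the number of customers $Q$. Its equilibrium distribution is the limit, as $T\to\infty$, of its distribution at time $0$ when the queue starts empty at time $-T$ \citep[Chapter XII]{Asm03}.

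We measure run-time by counting arithmetic operations and comparisons on real numbers, uniform random variates, and evaluations of $\exp$, $\log$, $\lfloor\cdot\rfloor$ and $q$.

Let $H(x)=\E(S-x)^+/\E S$ be the tail of the residual service duration. The number of customers whose arrival time $t$ and duration $S$ satisfy
\begin{equation}\label{eq:old}
t\le -x\,,\qquad t+S>0
\end{equation}
is Poisson with mean $aH(x)$, and all of them are present at time $0$. Hence an algorithm which generates every arrival back to that of the oldest customer present can have a finite $\gamma$th moment of run-time only if $\int_0^\infty x^{\gamma-1}H(x)\,dx<\infty$, that is, only if $\E S^{1+\gamma}<\infty$. We shall replace this condition by
\begin{equation}\label{eq:cond}
\int_0^\infty x^{\gamma-1}H(x)^k\,dx<\infty\,,
\end{equation}
which says that the minimum of $k$ independent residual durations has a finite $\gamma$th moment. For non-integer $a$ this is the criterion of \citet{FK12} for a finite $\gamma$th moment of the delay.

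\begin{thm}\label{thm:main}
Suppose that $a<c$, and that for some $C_0>0$ and $\alpha>1$
\begin{equation}\label{eq:envelope}
\Prob(S>x)\le (C_0/x)^\alpha\,,\qquad x>0\,.
\end{equation}
Fix $\gamma>0$. There is an algorithm which, given $\lambda$, $c$, $\gamma$, $\E S$, $C_0$, $\alpha$ and access to $q$, stops after an almost surely finite number $R$ of operations and has the following properties.
\begin{enumerate}
\item[(a)] For every integer $c'\ge c$ and every measurable $q'$ with $0\le q'\le q$, its output yields an exact equilibrium draw of the state of the FCFS queue with $c'$ servers and durations $q'(U)$. This takes $O(c'R)$ further operations and evaluations of $q'$. All of these draws are driven by the same arrival times and marks.
\item[(b)] If \eqref{eq:cond} holds then $\E R^\gamma<\infty$.
\item[(c)] If $\gamma>k(\alpha-1)$ then $\Prob(R>x)=O(x^{-k(\alpha-1)})$.
\end{enumerate}
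\end{thm}

\begin{rem}\label{rem:moments}
Condition \eqref{eq:cond} implies that $H(x)=O(x^{-\gamma/k})$. Since $x\Prob(S>2x)\le\E(S-x)^+$, it therefore implies \eqref{eq:envelope} for $\alpha=1+\gamma/k$ and some $C_0$.

In the other direction, suppose that $\E S^{1+\gamma/k}<\infty$. Then $x^{\gamma/k-1}H(x)$ is integrable and $x^{\gamma/k}H(x)$ is bounded, which together give \eqref{eq:cond}. So any service distribution with a moment of order greater than one can be handled in finite mean time, once there are enough servers.
\end{rem}

\begin{example}
Let $a=2.85$ and let $S$ be Pareto with index $3/2$, so that $\E S^2=\infty$. With $c=5$ we have $k=3$, and Theorem~\ref{thm:main} (with $\gamma=2$) gives $\Prob(R>x)=O(x^{-3/2})$. Thus a run of finite mean length serves for all $c'\ge5$ and all durations $\beta S$ with $\beta\le1$. For $c=3$ and $c=4$, Theorem~\ref{thm:lower} below shows that the state itself has infinite mean length.
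\end{example}

\section{Perfect simulation with spare servers}\label{sec:tools}

\subsection{Setting servers aside}

In a $c$-server FCFS queue, a customer starts service at the first moment, from its arrival onwards, at which fewer than $c$ of its predecessors remain. Induction on the order of arrival gives a familiar monotonicity property of initially empty queues:
\begin{equation}\label{eq:mono}
\text{adding servers or shortening durations makes no customer start or leave later.}
\end{equation}
We also need a finer comparison. For ordered vectors $x\in\mathbb R^{d+m}$ and $y\in\mathbb R^d$, write $x\preceq y$ if $x(m+i)\le y(i)$ for $i=1,\dots,d$.

\begin{prop}[Proposition 3 of \citealp{Con16}]\label{prop:connor}
Let FCFS queues with $d+m$ and $d$ servers receive the same arrival times and durations. If their workload vectors satisfy $x\preceq y$ at some time, then they do so at all later times.
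\end{prop}

Connor's proof is pathwise, and applies to any input. What makes his order useful here is that, when $m\ge1$, it survives the deletion of the first coordinate of $x$. That deletion is exactly the effect of a job which never ends.

Fix $L>0$ and define the \emph{weight} of a duration $s$ to be
\[ f(s)=s/d+(s-L)^+\,. \]

\begin{lem}\label{lem:compare}
Feed finitely many customers, with positive durations, to an initially empty $c$-server FCFS queue, and declare at most $k-1$ of them \emph{exempt}. Let $Z$ be the right-continuous workload of an initially empty single-server queue which receives only the non-exempt customers, each with its weight in place of its duration. If $Z=0$ throughout $[\sigma-2L,\sigma]$, then every customer in the $c$-server queue at time $\sigma$ is exempt.
\end{lem}

\begin{proof}
We first show that a $d$-server queue fed by the non-exempt customers is empty at time $\sigma$. As in the stability argument of \citet{KW55}, we follow the mean and the spread of a vector separately.

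Let the $l$th non-exempt customer arrive at time $t_l$ with duration $S_l$. It leaves the single-server queue at time $z_l=\max\{z_{l-1},t_l\}+f(S_l)$, where $z_0=t_1$. We claim that the ordered vector of times at which the $d$ servers finish with the first $l$ customers is bounded above by an ordered vector $y_l$ such that
\[ y_l(d)-y_l(1)\le L\,,\qquad \frac1d\sum_i y_l(i)\le z_l+L\,. \]
Take $y_0=(t_1,\dots,t_1)$. Given $y_{l-1}$, raise all coordinates equally until their mean is $\max\{z_{l-1},t_l\}+L$. Each is now at least $t_l$. Then add $\min\{S_l,L\}$ to the first coordinate, add $(S_l-L)^+$ to every coordinate, and reorder. In this second step the first coordinate gains $S_l$ and no coordinate decreases, so the result is again an upper bound. The spread is still at most $L$, and the mean has gained at most $f(S_l)$. This proves the claim.

The first $l$ customers have therefore all left by time $z_l+2L$. If $l$ is the last one to arrive by time $\sigma$ then $z_l\le\sigma-2L$, so the $d$-server queue is indeed empty at time $\sigma$.

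Now return to the $c$-server queue. By \eqref{eq:mono} we may give the exempt customers infinite durations. Each exempt arrival then removes the server with least work, and at least $c-(k-1)=d$ servers always survive. By Proposition~\ref{prop:connor} and the observation following it, the workload vector $x$ of the surviving servers and the workload vector $y$ of the $d$-server queue satisfy $x\preceq y$ at all times. So all surviving servers are idle at time $\sigma$. A server removed at a time $t\le\sigma$ had at that moment an amount $x(1)\le y(1)\le\sigma-t$ of non-exempt work, and has also completed it by time $\sigma$.
\end{proof}

\subsection{Nominal durations}

We shall apply Lemma~\ref{lem:compare} to durations which have been rounded up. Choose $\kappa\in(0,1)$ and $\delta>0$ so that
\[ \hat a:=a/\kappa+\lambda\delta/(1-\kappa)<d\,. \]
A customer has \emph{type} $i\ge1$ if $\kappa^i\le U<\kappa^{i-1}$, which has probability $\pi_i=(1-\kappa)\kappa^{i-1}$. Its \emph{nominal duration} is then
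\[ s_i=q(\kappa^i)+\delta i\,, \]
and from now on its weight is $f_i=f(s_i)$. Note that $\delta/d\le f_i\le 2s_i$.

If $J$ is the type and $\hat S=s_J$, then $q(U)\le\hat S\le q(\kappa U)+\delta J$. Hence $\lambda\E\hat S\le\hat a$, and
\begin{equation}\label{eq:Hhat}
\hat H(x):=\E[\hat S;\hat S>x]\le 2\E(\hat S-x/2)^+\le\frac{2\E S}{\kappa}H(x/4)+2\E(\delta J-x/4)^+\,.
\end{equation}
The last term decays exponentially. So $\hat H(x)=O(x^{1-\alpha})$ by \eqref{eq:envelope}, and $\hat H$ satisfies \eqref{eq:cond} whenever $H$ does.

By \eqref{eq:envelope} we have $q(u)\le C_0u^{-1/\alpha}$, so we can compute $C_1$ such that $s_i\le\bar s_i:=C_1\kappa^{-i/\alpha}$. Fix $p\in(1,\alpha)$ with $p\le2$. Then $\sum\pi_i\bar s_i^{\,p}$ is a convergent geometric series. Since $(s-L)^+\le L^{1-p}s^p$ and $\hat a<d$, we can choose $L$ and $\eta\in(0,1/3)$ so that
\begin{equation}\label{eq:load}
\lambda\sum_i\pi_if_i\le1-3\eta\,.
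\end{equation}
Finally, set
\[ r=\lceil\gamma\rceil\,,\qquad A=\frac{2(3r+1)}{\eta^2}\,,\qquad \varepsilon=\frac{p-1}{4A}\,, \]
and choose $i_0\ge1$ so that
\[ \bar\nu:=\frac\lambda\varepsilon\sum_{i>i_0}\pi_i\bar s_i\le\frac12\,. \]
All of these choices use only the numbers supplied to the algorithm. Implied constants below may depend on those numbers and on $q$, and $\|\cdot\|_r$ denotes the $L^r$ norm.

\subsection{The clan of long jobs}\label{sec:clan}

The arrival times and types before time $0$ form a Poisson process of points $(t,i)$ with intensity $\lambda\pi_i\,dt$. For $\tau\le0$ define the \emph{cone}
\[ \mathcal C(\tau)=\{(t,i): i>i_0,\ 0<\tau-t<s_i/\varepsilon\}\,. \]
It contains the jobs which are long in comparison with their age at time $\tau$. Their number is Poisson with mean $\nu=(\lambda/\varepsilon)\sum_{i>i_0}\pi_is_i\le1/2$.

We explore the input as follows, starting from $\tau_0=0$. At stage $m\ge0$, reveal all customers in $\mathcal C(\tau_m)$. If some customer revealed so far arrived before $\tau_m$, let $\tau_{m+1}$ be the latest such arrival time and continue. Otherwise stop, and set $n=m$ and $\tau_{n+1}=-\infty$. The revealed customers form the \emph{clan}, and their arrival times are $\tau_n<\dots<\tau_1$.

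For $l<m$, the part of $\mathcal C(\tau_l)$ lying before $\tau_m$ is contained in $\mathcal C(\tau_m)$. Thus the region newly revealed at stage $m\ge1$ is $\mathcal C(\tau_m)\setminus\mathcal C(\tau_{m-1})$, and it is determined by the earlier stages. We can therefore simulate stage $m$ by drawing a fresh copy of the Poisson process on $\mathcal C(\tau_m)$ and, if $m\ge1$, discarding its points in $\mathcal C(\tau_{m-1})$.

To draw such a copy, propose a Poisson$(\bar\nu)$ number of customers. Give each a type $i>i_0$ from the geometric distribution proportional to $\pi_i\bar s_i$, and an age uniform on $(0,\bar s_i/\varepsilon)$. Keep those whose age is less than $s_i/\varepsilon$.

Let $D$ be the $k$th largest nominal duration in the clan, with $D=0$ if $n<k$. The next lemma is the source of the power $k$ in \eqref{eq:cond}.

\begin{lem}\label{lem:clan}
The size $n$ of the clan has an exponentially decaying tail, and the cost of generating the clan has moments of all orders. Moreover $\Prob(nD>x)=O(x^{-k(\alpha-1)})$, and if \eqref{eq:cond} holds then $\E(nD)^\gamma<\infty$.
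\end{lem}

\begin{proof}
Take an infinite sequence of independent copies of the process on the cone, and let $\xi_0,\xi_1,\dots$ be their numbers of points. Put
\[ \bar n=\min\{m\ge0:\xi_0+\dots+\xi_m\le m\}\,. \]
The exploration can continue past stage $m$ only if $m+1$ customers have been revealed, so $n\le\bar n$. Since $\nu\le1/2$, a Chernoff bound shows that $\bar n$ has an exponentially decaying tail. The cost is at most quadratic in the total number of stages and proposals, and so has all moments.

The clan is drawn from the points of copies $0,\dots,\bar n$, of which there are at most $\bar n$. Given all the $\xi_m$, the nominal durations of these points are independent, and each exceeds $x$ with probability at most $\lambda\hat H(x)/(\varepsilon\nu)$. A union bound over sets of $k$ points gives
\[ \Prob(nD>x)\le\Big(\frac{\lambda}{\varepsilon\nu}\Big)^k\,\E\big[\bar n^k\,\hat H(x/\bar n)^k;\ \bar n\ge1\big]\,. \]
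Both remaining assertions follow from this and \eqref{eq:Hhat}, since $\bar n$ has all moments.
\end{proof}

Given the clan, the other customers form a Poisson process on the unrevealed region. Within the \emph{strip} $\tau_{m+1}<t<\tau_m$, that region is the complement of $\mathcal C(\tau_m)$. So let $\Xi$ be a Poisson process of ages and types $(x,i)$, with $x>0$, of intensity
\[ \lambda\pi_i\,\mathbf 1\{i\le i_0\text{ or }s_i\le\varepsilon x\}\,dx\,. \]
We complete the input by taking copies $\Xi_0,\dots,\Xi_n$ of $\Xi$, independent of each other and of the clan. Each point $(x,i)$ of $\Xi_m$ with $x<\tau_m-\tau_{m+1}$ becomes a customer of type $i$ arriving at time $\tau_m-x$.

\subsection{Bounding the input that is skipped}

A strip may be far too long to simulate. However, the jobs in $\Xi$ are small in comparison with their age. This lets us produce a bound which holds at all ages, while generating only an initial part of the process.

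\begin{lem}\label{lem:strip}
The process $\Xi$ can be constructed jointly with a random variable $Y\ge0$, with $\|Y\|_r<\infty$, in such a way that:
\begin{enumerate}
\item[(i)] for every $x>0$, the points of age at most $x$ have total weight at most $Y+(1-\eta)x$;
\item[(ii)] $Y$ is produced by an initial step whose cost has finite $L^r$ norm;
\item[(iii)] after this step the points of $\Xi$ can be generated on demand, in order of age. Conditionally on $\Xi$ and on the initial step, the further cost of generating them up to age $x$ has $L^r$ norm $O(1+x)$, with a non-random constant.
\end{enumerate}
\end{lem}

\begin{proof}
Put $x_j=(1+\eta)^j$, and split the ages into blocks $I_0=(0,1]$ and $I_j=(x_{j-1},x_j]$. Note that $|I_j|\ge\eta x_j/2$. Let $P_j$ be the law of $\Xi$ on $I_j$, and $X_j$ the total weight there. Call the block \emph{good} if $X_j\le(1-2\eta)|I_j|$, and \emph{bad} otherwise.

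\medskip\noindent\emph{Tilting.}
Let $\mu_{ij}\le\lambda\pi_i|I_j|$ be the mean number of points of type $i$ in $I_j$. As $s_i\ge\delta i$, it vanishes unless $i\le\max\{i_0,\varepsilon x_j/\delta\}$. Put $\theta_j=A(\log x_j)/x_j$, and let $\tilde P_j$ be the law obtained by multiplying the intensity of type $i$ by $e^{\theta_jf_i}$. Then
\[ \frac{dP_j}{d\tilde P_j}=\exp(\Lambda_j-\theta_jX_j)\,,\qquad \Lambda_j=\sum_i\mu_{ij}\big(e^{\theta_jf_i}-1\big)\,. \]
Once $\varepsilon x_j\ge\bar s_{i_0}$, every type occurring in $I_j$ has $f_i\le2\varepsilon x_j$, and hence $e^{\theta_jf_i}\le x_j^{(p-1)/2}$. Using \eqref{eq:load} and the inequality $e^z-1\le z+z^pe^z$ for $z\ge0$, we obtain
\[ \Lambda_j\le(1-3\eta)\theta_j|I_j|+\lambda x_j\,\theta_j^p\,x_j^{(p-1)/2}\sum_i\pi_i(2\bar s_i)^p\,. \]
The last term is of order $x_j^{-(p-1)/2}(\log x_j)^p$, and so is eventually at most $1$. Also $\eta\theta_j|I_j|\ge(3r+1)\log x_j$. Thus for large $j$ we have $dP_j/d\tilde P_j\le e\,x_j^{-3r-1}$ on the event that the block is bad. Now define
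\[ b_j=1-\frac{1-x_{j-1}^{-3r}}{1-x_j^{-3r}}\,,\qquad\text{so that}\qquad \eta x_j^{-3r}\le b_j\le x_{j-1}^{-3r}\,. \]
We can compute $j_0\ge1$ such that, for all $j>j_0$,
\begin{equation}\label{eq:LR}
dP_j/d\tilde P_j\le b_j\le1/2\quad\text{when block $j$ is bad.}
\end{equation}
In particular $P_j(\text{bad})\le b_j$.

\medskip\noindent\emph{Construction.}
Draw each block $j\le j_0$ from $P_j$. \emph{Flag} the blocks $j>j_0$ independently, with probabilities $b_j$. Draw an unflagged block from $P_j(\,\cdot\mid\text{good})$. For a flagged block, make one proposal from $\tilde P_j$ and accept it with probability
\[ \mathbf 1\{\text{bad}\}\,\exp(\Lambda_j-\theta_jX_j)/b_j\,, \]
which is at most $1$ by \eqref{eq:LR}. If the proposal is refused, draw the block from $P_j(\,\cdot\mid\text{good})$. The blocks are independent, and block $j$ has law
\[ P_j(\,\cdot\cap\text{bad})+\big(1-P_j(\text{bad})\big)P_j(\,\cdot\mid\text{good})=P_j\,. \]
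So this constructs $\Xi$.

Let $N$ be the last flagged index, or $j_0$ if there is none. The product $\prod_{l>j}(1-b_l)$ telescopes, giving
\begin{equation}\label{eq:N}
\Prob(N>j)=x_j^{-3r}\,,\qquad j\ge j_0\,.
\end{equation}
Put $Y=X_0+\dots+X_N$. All blocks after $N$ are good, and $(1-2\eta)(1+\eta)\le1-\eta$, which proves (i). The weights in block $j$ are $O(x_j)$ and $\E X_j\le x_j$, so the $l$th cumulant of $X_j$ is $O(x_j^l)$ and $\|X_j\|_{2r}=O(x_j)$. By the Cauchy--Schwarz inequality and \eqref{eq:N},
\[ \|Y\|_r\le\sum_j\|X_j\|_{2r}\,\Prob(N\ge j)^{1/(2r)}=\sum_jO\big(x_j^{-1/2}\big)<\infty\,. \]

\medskip\noindent\emph{Cost.}
To draw from $P_j$, generate a rate $\lambda$ Poisson process on $I_j$ in order, attach types, and delete the forbidden points. This has cost $O(x_j)$ in $L^r$. To draw from $P_j(\,\cdot\mid\text{good})$ for $j>j_0$, repeat until the block is good. The $l$th attempt is needed with probability at most $2^{1-l}$, independently of its own cost, so the total is again $O(x_j)$ in $L^r$. The same bound holds conditionally on the accepted block. Indeed, that block is independent of the failed attempts and of the deleted points, and being good it has at most $dx_j/\delta$ points.

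In the initial step we draw $N$ directly from \eqref{eq:N}, and then draw blocks $0,\dots,N$. Given $N$, these are independent. Block $N$ is flagged if $N>j_0$, and every other block $j\le N$ has law $P_j$. The tilted proposal involves $O(x_N)$ types and a Poisson number of points with mean at most $\lambda|I_N|+\Lambda_N=O(x_N)$. Even allowing for sorting, the conditional cost of the initial step is $O(x_N^2)$ in $L^r$. Since $\E x_N^{2r}<\infty$ by \eqref{eq:N}, this proves (ii).

Given the initial step, the later blocks are independent with laws $P_j(\,\cdot\mid\text{good})$, and we draw them as they are needed. Their cost bounds form a geometric series, which proves (iii).
\end{proof}

\subsection{Coalescence}\label{sec:coalescence}

Declare exempt the $\min\{n,k-1\}$ members of the clan with the largest nominal durations, breaking ties by arrival time. Call their arrival times, together with time $0$, the \emph{anchors}. There are at most $k$ anchors. Let $Y_m$ be the variable which Lemma~\ref{lem:strip} attaches to $\Xi_m$, and set
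\begin{equation}\label{eq:K}
K=Y_0+\dots+Y_n+2nD\,.
\end{equation}
Write $F[s,t]$ for the total weight of the non-exempt customers arriving in $[s,t]$. A non-exempt member of the clan has weight at most $2D$. Summing Lemma~\ref{lem:strip}(i) over strips therefore shows that, for every anchor $\tau$,
\begin{equation}\label{eq:F}
F[\tau-x,\tau]\le K+(1-\eta)x\,,\qquad x\ge0\,.
\end{equation}

Our dominating process is the single-server workload
\begin{equation}\label{eq:Z}
Z(t)=\sup_{s\le t}\big\{F[s,t]-(t-s)\big\}\,.
\end{equation}
It can be computed locally near an anchor $\tau$. Indeed, if $t\in[\tau-h,\tau]$ and $s=\tau-x$, then by \eqref{eq:F} the expression in braces is at most $K+h-\eta x$. Hence
\begin{equation}\label{eq:local}
\text{for $t\in[\tau-h,\tau]$, the supremum in \eqref{eq:Z} may be restricted to $s\ge\tau-(K+h)/\eta$.}
\end{equation}
In other words, $Z$ agrees on $[\tau-h,\tau]$ with the workload of the single-server queue started empty at, or at any time before, $\tau-(K+h)/\eta$.

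Call a time $\sigma$ \emph{clean} if $Z=0$ throughout $[\sigma-2L,\sigma]$. Let $\Delta$ be the infimum of those $h$ such that, for every anchor $\tau$, there is a clean time in $[\tau-h+2L,\tau)$.

\begin{lem}\label{lem:clean}
There are constants $C,b>0$ such that $\Prob(\Delta>h)\le\Prob(K>\eta h/2)+Ce^{-bh}$ for all $h>0$.
\end{lem}

\begin{proof}
We may assume that $h$ is large. Condition on the clan, fix an anchor $\tau$, and let there be no arrivals after time $0$. Let $\sigma_1$ be the first zero of $Z$ in $[\tau-h,\infty)$, and $\sigma_{l+1}$ its first zero in $[\sigma_l+3L,\infty)$. Say that trial $l$ \emph{succeeds} if no customer outside the clan arrives in $(\sigma_l,\sigma_l+2L]$.

The customers outside the clan form a Poisson process of rate at most $\lambda$, and the $\sigma_l$ are stopping times for it. So each trial succeeds with conditional probability at least $e^{-2\lambda L}$, given the outcomes of the earlier ones. If trial $l$ succeeds then $\sigma_l+2L$ is clean, unless its interval contains the arrival of a member of the clan. That exception affects at most $n$ trials.

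By \eqref{eq:F} and \eqref{eq:Z}, the work available to the single server during $[\tau-h,\tau]$ is
\[ \sup_{x\ge h}\big\{F[\tau-x,\tau]-(x-h)\big\}\le K+(1-\eta)h\,. \]
So if $K\le\eta h/2$ then the server is idle for a total time of at least $\eta h/2$ in this interval. Its idle times are covered by the intervals $[\sigma_l,\sigma_l+3L)$. Consequently the first $M=\lfloor\eta h/(6L)\rfloor-1$ trials all have $\sigma_l+3L\le\tau$.

Thus, if $K\le\eta h/2$ and $[\tau-h+2L,\tau)$ contains no clean time, then at most $n$ of the first $M$ trials succeed. The conditional probability of the latter event is at most the probability that a Binomial$(M,e^{-2\lambda L})$ variable does not exceed $n$. Since $n$ has an exponentially decaying tail, the average of this bound over the clan decays exponentially in $M$. Summing over the anchors completes the proof.
\end{proof}

\section{The algorithm and its run-time}\label{sec:algorithm}

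The results of Section~\ref{sec:tools} combine to give the following procedure. Customers are stored once generated, so that overlapping windows see the same input.

\medskip\noindent\textbf{Skipping Algorithm}
\begin{enumerate}
\item Generate the clan as in Section~\ref{sec:clan}. Determine the exempt customers and the anchors.
\item Carry out the initial step of Lemma~\ref{lem:strip} for each of $\Xi_0,\dots,\Xi_n$, and compute $K$ from \eqref{eq:K}.
\item For each anchor $\tau$, set $h=K+1$ and proceed as follows.
\begin{enumerate}
\item[(i)] Generate the arrival times and types in $[\tau-(K+h)/\eta,\tau]$, and compute $Z$ on $[\tau-h,\tau]$ using \eqref{eq:local}.
\item[(ii)] If there is a clean time in $[\tau-h+2L,\tau)$, call the first one $\sigma(\tau)$. Otherwise double $h$ and return to (i).
\end{enumerate}
\item Give each customer arriving in one of the windows $(\sigma(\tau),\tau]$ a mark, uniform on $[\kappa^i,\kappa^{i-1})$ if its type is $i$. Return the windows and these customers.
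\end{enumerate}

\noindent
To read off a sample for the queue with $c'$ servers and durations $q'(U)$, take the anchors in increasing order. For the anchor $\tau$, start the queue at time $\sigma(\tau)$ with just those exempt customers which have arrived and not yet left. Their starts of service and departure times are known from the earlier anchors. Then run the FCFS dynamics over $(\sigma(\tau),\tau]$. If $\tau<0$, record when the exempt customer arriving at $\tau$ starts service and leaves. If $\tau=0$, return the state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:clan}, \ref{lem:strip} and \ref{lem:clean}, the variables $n$, $K$ and $\Delta$ are almost surely finite, and so the algorithm stops.

For (a), imagine that all the remaining blocks and marks are drawn as well. By the constructions of Section~\ref{sec:tools}, this gives a rate $\lambda$ Poisson process on $(-\infty,0)$ with independent uniform marks. Let $-T$ be earlier than all of the intervals used in Step 3(i), and start every queue empty at time $-T$.

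By \eqref{eq:local}, the single-server queue is then empty throughout $[\sigma(\tau)-2L,\sigma(\tau)]$, for each anchor $\tau$. Lemma~\ref{lem:compare} shows that the $c$-server queue with nominal durations contains only exempt customers at time $\sigma(\tau)$. By \eqref{eq:mono}, the same is true of the queue with $c'$ servers and durations $q'(U)$. There are at most $k-1<c'$ such customers, so all are in service, and they arrived at anchors earlier than $\tau$.

Under FCFS, the start of a customer's service is determined by the workload vector found on arrival. Induction over the anchors therefore shows that the reading procedure recovers the true start of service of every exempt customer, and finally the true state at time $0$. This holds for all large $T$, and for all $c'$ and $q'$ at once. The state returned is thus the almost sure limit as $T\to\infty$, and has the equilibrium distribution. Each customer in a window costs $O(c')$ operations, and was already processed in Step 3. This proves (a).

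We turn to the run-time. Given $n$, the $n+1$ initial steps are independent and identically distributed. Lemmas~\ref{lem:clan} and \ref{lem:strip} therefore show that both the cost of Steps 1 and 2 and the sum $Y_0+\dots+Y_n$ have finite $L^r$ norm.

Now condition on the clan, the processes $\Xi_m$ and their initial steps. Consider one pass through Step 3(i), and put $w=(K+h)/\eta$, which is $O(h)$. By \eqref{eq:F}, the interval $[\tau-w,\tau]$ contains at most $k+(K+w)d/\delta=O(h)$ customers, and hence meets $O(h)$ strips. The ages up to which these strips must be generated add up to $w$. By Lemma~\ref{lem:strip}(iii), the cost of the pass has conditional $L^r$ norm $O(h)$.

The values of $h$ double, and never exceed $\max\{K+1,2\Delta\}$. So the cost $R'$ of Steps 3 and 4 satisfies
\begin{equation}\label{eq:cost}
\E\big[(R')^r\,\big|\,K,\Delta\big]\le C'(1+K+\Delta)^r
\end{equation}
for some constant $C'$.

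If \eqref{eq:cond} holds then $\E K^\gamma<\infty$ by Lemma~\ref{lem:clan}, and so $\E\Delta^\gamma<\infty$ by Lemma~\ref{lem:clean}. Since $\gamma\le r$, Jensen's inequality and \eqref{eq:cost} give (b).

If $\gamma>k(\alpha-1)$ then $r>k(\alpha-1)$, and the same two lemmas show that $K$ and $\Delta$ have tails of order at most $x^{-k(\alpha-1)}$. By \eqref{eq:cost} and Markov's inequality,
\[ \Prob(R'>x)\le\E\min\big\{1,\ C'(1+K+\Delta)^r/x^r\big\}=O\big(x^{-k(\alpha-1)}\big)\,, \]
which gives (c).
\end{proof}

\subsection{Lower bounds}

An algorithm which returns the state needs at least $Q$ operations to write it down. The workload vector has only $c$ entries, so a lower bound for it requires some restriction on the method.

Call an algorithm \emph{pathwise} if it almost surely returns the time-$0$ workload vector of the stationary queue driven by a given Poisson input, and has the following access to that input. It may use, free of charge, independent randomness, all the arrival times, and the \emph{class} $\varphi(S)$ of every duration, where $\varphi$ is a fixed measurable function with countably many values. It pays one operation for each exact duration that it inspects. When $S$ has no atoms, the type of a customer is almost surely a function of its duration. The Skipping Algorithm can then be viewed as pathwise, since only Step 4 looks beyond types.

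\begin{thm}\label{thm:lower}
Suppose that $a<c$ is not an integer. Then there is $\delta_0>0$ such that, in equilibrium and for all large $x$,
\begin{equation}\label{eq:lower}
\Prob(Q\ge\delta_0x)\ge\delta_0H(x)^k\,.
\end{equation}
For each $\gamma>0$ the following are equivalent:
\begin{enumerate}
\item[(i)] condition \eqref{eq:cond} holds;
\item[(ii)] some algorithm samples the equilibrium state exactly, with a run-time of finite $\gamma$th moment;
\item[(iii)] $\E Q^\gamma<\infty$.
\end{enumerate}
If $S$ has no atoms, they are also equivalent to:
\begin{enumerate}
\item[(iv)] some pathwise algorithm for the workload vector has a run-time of finite $\gamma$th moment.
\end{enumerate}
\end{thm}

\begin{proof}
The bound \eqref{eq:lower} comes from the usual blocking argument for heavy-tailed queues \citep{SV06,FK12}, which we include for completeness. Since $c-k=\lfloor a\rfloor<a$, there are $s_*,b>0$ with $\lambda\E[S;S\le s_*]>c-k+b$.

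With probability at least $e^{-a}(aH(x))^k/k!$ there are $k$ customers satisfying \eqref{eq:old}. These are present throughout $[-x,0]$, and under FCFS they are all in service whenever a later customer is. So the customers arriving in $(-x,0]$ receive at most $(c-k)x$ units of service by time $0$. Independently, and with probability at least $1/2$ for large $x$, those among them with durations at most $s_*$ bring at least $(c-k+b)x$ units of work. When both events occur we have $Q\ge bx/s_*$. This proves \eqref{eq:lower}.

It follows that (iii) implies (i). Theorem~\ref{thm:main} and Remark~\ref{rem:moments} show that (i) implies (ii), and also (iv) when $S$ has no atoms. We have already noted that (ii) implies (iii).

To see that (iv) implies (iii), we show that a pathwise algorithm almost surely inspects every customer present at time $0$. Fix $l$ and consider the $l$th most recent arrival. Condition on the algorithm's randomness, the arrival times, all classes, and all durations except this customer's. Its duration $s$ then has a conditional law without atoms. Whether the algorithm inspects $s$ is determined by the conditioning, and so is its output if it does not.

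The customer's start of service, $t_*$ say, does not depend on $s$. The customer is present at time $0$ exactly when $s>-t_*$. Over this range the service delivered before time $0$ does not depend on $s$, and so the sum of the coordinates of the workload vector equals $s$ plus a constant. A fixed output is therefore correct for at most one such $s$, and that value has probability zero.
\end{proof}

In particular, suppose that $a$ is not an integer and that $\Prob(S>x)$ lies between two positive multiples of $x^{-\alpha}$ for large $x$. Then \eqref{eq:lower} matches Theorem~\ref{thm:main}(c). Among all exact samplers of the state, the Skipping Algorithm (run with $\gamma>k(\alpha-1)$) has a run-time tail of the smallest possible order.

\section{Variants and conclusions}\label{sec:variants}

We have shown that finite variance is not what decides whether an $M/G/c$ queue can be perfectly simulated in finite mean time. At non-integer load, the equilibrium state can be sampled in finite mean time exactly when the mean number of customers is finite, and the same holds for every other positive moment. We end with one variant and three questions.

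\subsection{Sandwiching processes}

Waiting for a clean time resembles waiting for the dominating process to empty, as in Algorithm 1 of \citet{CK15}. If only one queue is of interest, sandwiching processes can be used in the manner of their Algorithm 2.

Take the anchors in increasing order. For the anchor $\tau$, let $t=\tau-h$ and $B=Z(t)+2L$. Apply Lemma~\ref{lem:compare} and \eqref{eq:mono} to the customers which have arrived by time $t$: only exempt ones can remain at time $t+B$. Thus the coordinates of the workload vector at time $t$ which exceed $B$ are known from the earlier anchors. Setting all the other coordinates to $0$, or to $B$, gives a lower and an upper bound. If the queues started from these bounds agree just before $\tau$, their common value is the true workload vector. This test can be run alongside Step 3(ii), and can only reduce the number of doublings needed to obtain the workload vector at time $0$.

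\subsection{Open questions}

First, when $a$ is an integer, $k$ long jobs make the remaining servers critically loaded rather than overloaded. Theorem~\ref{thm:main} still applies, but the proof of Theorem~\ref{thm:lower} does not, and we have not determined the exact threshold.

Second, the restriction to pathwise algorithms in Theorem~\ref{thm:lower}(iv) matters. For $c=1$ the Pollaczek--Khinchine formula expresses the workload as a geometric sum of residual durations, which can be sampled without generating the waiting customers at all. We do not know whether a comparable shortcut exists for general service distributions when $c\ge2$.

Third, the Poisson assumption allowed us to place a long job at its correct arrival time without generating the arrivals that followed it. With renewal input, that time is a sum of many inter-arrival times. It would be interesting to know for which inter-arrival distributions Theorem~\ref{thm:main} remains true.

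\begin{thebibliography}{99}

\bibitem[Asmussen(2003)]{Asm03}
Asmussen, S. (2003). \emph{Applied Probability and Queues} (2nd ed.). Springer.

\bibitem[Blanchet et~al.(2018)]{BDP18}
Blanchet, J., J. Dong, and Y. Pei (2018). Perfect sampling of GI/GI/$c$ queues. \emph{Queueing Systems} 90, 1--33.

\bibitem[Blanchet et~al.(2019)]{BPS19}
Blanchet, J., Y. Pei, and K. Sigman (2019). Exact sampling for some multi-dimensional queueing models with renewal input. \emph{Advances in Applied Probability} 51, 1179--1208.

\bibitem[Blanchet and Sigman(2011)]{BS11}
Blanchet, J. and K. Sigman (2011). On exact sampling of stochastic perpetuities. \emph{Journal of Applied Probability} 48A, 165--182.

\bibitem[Blanchet and Wallwater(2015)]{BW15}
Blanchet, J. and A. Wallwater (2015). Exact sampling of stationary and time-reversed queues. \emph{ACM Transactions on Modeling and Computer Simulation} 25(4).

\bibitem[Connor(2016)]{Con16}
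Connor, S. B. (2016). Omnithermal perfect simulation for multi-server queues. arXiv:1610.06012.

\bibitem[Connor and Kendall(2015)]{CK15}
Connor, S. B. and W. S. Kendall (2015). Perfect simulation of $M/G/c$ queues. \emph{Advances in Applied Probability} 47, 1039--1063.

\bibitem[Ensor and Glynn(2000)]{EG00}
Ensor, K. B. and P. W. Glynn (2000). Simulating the maximum of a random walk. \emph{Journal of Statistical Planning and Inference} 85, 127--135.

\bibitem[Ferrari et~al.(2002)]{FFG02}
Ferrari, P. A., R. Fern\'andez, and N. L. Garcia (2002). Perfect simulation for interacting point processes, loss networks and Ising models. \emph{Stochastic Processes and their Applications} 102, 63--88.

\bibitem[Foss and Korshunov(2012)]{FK12}
Foss, S. and D. Korshunov (2012). On large delays in multi-server queues with heavy tails. \emph{Mathematics of Operations Research} 37, 201--218.

\bibitem[Kendall and M{\o}ller(2000)]{KM00}
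Kendall, W. S. and J. M{\o}ller (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. \emph{Advances in Applied Probability} 32, 844--865.

\bibitem[Kiefer and Wolfowitz(1955)]{KW55}
Kiefer, J. and J. Wolfowitz (1955). On the theory of queues with many servers. \emph{Transactions of the American Mathematical Society} 78, 1--18.

\bibitem[Propp and Wilson(1996)]{PW96}
Propp, J. G. and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures and Algorithms} 9, 223--252.

\bibitem[Scheller-Wolf and Sigman(1997)]{SS97}
Scheller-Wolf, A. and K. Sigman (1997). Delay moments for FIFO GI/GI/$s$ queues. \emph{Queueing Systems} 25, 77--95.

\bibitem[Scheller-Wolf and Vesilo(2006)]{SV06}
Scheller-Wolf, A. and R. Vesilo (2006). Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. \emph{Queueing Systems} 54, 221--232.

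\bibitem[Sigman(2011)]{Sig11}
Sigman, K. (2011). Exact simulation of the stationary distribution of the FIFO M/G/$c$ queue. \emph{Journal of Applied Probability} 48A, 209--213.

\end{thebibliography}

\end{document}
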